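# Deciding Whether a Graph Neural Network Is First-Order Expressible

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph Neural Networks (GNNs) with bounded aggregation can be translated into first-order logic (FO). A GNN that aggregates by summation may or may not admit such a translation, depending on its weights. In this paper, we determine how hard it is to tell. For aggregate-combine GNNs with rational weights, FO-expressibility is PSPACE-complete with truncated ReLU, coNEXPTIME-complete with ReLU over directed graphs, and $\Sigma^0_2$-complete with ReLU over undirected graphs. In the first two cases, an equivalent formula can be computed whenever one exists. In the third, no algorithm can do so, even when promised that one exists. We also prove a gap theorem: a GNN whose aggregates have subpolynomial precision is either equivalent to a bounded GNN or lies outside $\mathrm{AC}^0$.

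## 1 Introduction

A Graph Neural Network (GNN) classifies a node by repeatedly aggregating the states of its neighbours. One way to understand a trained GNN is to replace it with a logical formula that gives the same answer on every graph. A first-order formula can be inspected, reasoned about, and evaluated by a database system. Kuusisto and Lutz (2026) survey the translations now available.

For aggregate-combine GNNs, the right target language is known. Barceló et al. (2020), using a theorem of Otto (2019), showed that every FO-expressible network is definable in graded modal logic (GML). Cuenca Grau, Feng, and Wałęga (2025) identified the matching architecture: GML corresponds exactly to *bounded* GNNs, whose aggregation ignores multiplicities above some $k$. They also pointed out how little is known about when a GNN is FO-expressible, and named formula extraction as a goal.

The available conditions are only sufficient. They include bounded aggregation, monotonicity (Tena Cucala et al. 2023), and floating-point arithmetic (Ahvonen et al. 2024). None of them tells us whether a given network with sum aggregation and weights of both signs is first-order.

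**Contributions** We solve this problem for ReLU and truncated ReLU networks, as summarised in Table 1. The decidability results rest on an exact criterion: a GNN fails to be first-order precisely when, in some tree, it notices the addition of one more copy of a subtree that already has sufficiently many copies. Over undirected graphs, in contrast, formula extraction from ReLU GNNs is impossible even for networks known to be first-order.

| Activation | Graphs | FO-expressibility | Worst-case bound $k$ |
|---|---|---|---|
| truncated ReLU | directed or undirected | PSPACE-complete | exponential |
| ReLU | directed | coNEXPTIME-complete | doubly exponential |
| ReLU | undirected | $\Sigma^0_2$-complete | not computable |

*Table 1: Our results for sum aggregation. The last column concerns the least $k$ for which an FO-expressible GNN has a $k$-bounded equivalent.*

We also show that a GNN outside FO is far outside it. Under a mild precision condition, which holds for ReLU networks with arbitrary real weights, every GNN computable by $\mathrm{AC}^0$ circuits is equivalent to a bounded one. Thus order, arithmetic, and other numerical predicates do not allow FO to express any additional such network. Over directed graphs, every rational ReLU GNN is either first-order or $\mathrm{TC}^0$-complete.

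The closest work on GNNs concerns satisfiability. Benedikt, Lu, and Tan (2024) proved it PSPACE-complete, NEXPTIME-complete, and undecidable in the three settings of Table 1; see also Nunn et al. (2024). We reduce from their results for our first two hardness proofs, and follow them in using semilinear sets and Diophantine equations. FO-expressibility additionally quantifies over all formulas, and controlling this quantifier is our main task.

For one layer, our problem is close to monadic decomposability in Presburger arithmetic (Ginsburg and Spanier 1966; Hague et al. 2020; Haase et al. 2024), from which we take the idea of testing beyond a single large cut-off. There the counters are given in advance, whereas a deep GNN counts infinitely many kinds of subtrees. The $\mathrm{AC}^0$ result is an analogue of the Crane Beach property for words (Barrington et al. 2005).

The appendix gives complete proofs.

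## 2 Graphs and Classifiers

**Graphs** A graph $G=(V,E,\lambda)$ is finite, has no self-loops, and has labels $\lambda\colon V\to\{0,1\}^d$. The neighbours of $v$ are $N_G(v)=\{w\mid (v,w)\in E\}$. In the *undirected* setting $E$ is symmetric, and in the *directed* setting it need not be. Statements that name neither setting hold in both. A *classifier* accepts or rejects pointed graphs $(G,v)$.

**GNN Classifiers** A GNN $\mathcal N$ with $L\ge1$ layers sets $\lambda^0=\lambda$ and computes
$$\lambda^{\ell}(v)=\mathsf{comb}_\ell\Big(\lambda^{\ell-1}(v),\ \mathsf{agg}_\ell\big(\{\!\{\lambda^{\ell-1}(w)\}\!\}_{w\in N_G(v)}\big)\Big).\tag{1}$$
These labels form the *run* of $\mathcal N$ on $G$. The answer is $\mathcal N(G,v)=\mathsf{cls}(\lambda^L(v))$. In general, all of these functions are arbitrary.

In a *ReLU GNN*, aggregation is summation and $\mathsf{cls}$ compares one coordinate with a threshold. Each $\mathsf{comb}_\ell$ is a feedforward network whose neurons apply $\max(0,x)$ to an affine combination of their inputs. In a *truncated GNN*, all neurons, including output neurons, apply $\min(1,\max(0,x))$ instead. Unless stated otherwise, weights are rational and written in binary, and $\sigma\ge2$ is the length of the description of $\mathcal N$.

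In upper bounds we assume integer weights and ReLU neurons. Indeed, truncation is expressible with ReLU, and we can scale the $i$th neuron in topological order by $Q^i$, where $Q$ is the product of all denominators. The size grows polynomially. On graphs with at most $m$ nodes, label entries are then integers bounded by $(2m)^{\mathrm{poly}(\sigma)}$. For truncated GNNs they are bounded by $2^{\mathrm{poly}(\sigma)}$.

**Bounded GNNs and Logic Classifiers** A GNN is *$k$-bounded* if capping all multiplicities at $k$ never changes the value of its aggregation functions. A classifier is *FO-expressible* if it is defined by a first-order formula $\varphi(x)$ over the edge relation and the $d$ colours. GML is the fragment of FO built from colours, Boolean connectives, and the modalities "at least $k$ neighbours satisfy $\psi$". Bounded GNNs and GML define the same classifiers (Cuenca Grau, Feng, and Wałęga 2025); the proof works in both settings.

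The *$k$-type* of depth $0$ of a node is its label. Its $k$-type of depth $h+1$ consists of its $k$-type of depth $h$ and the multiset, capped at $k$, of those of its neighbours. There are finitely many $k$-types of depth $L$. Each is definable in GML, and a $k$-bounded GNN with $L$ layers computes them.

**Trees** Trees are finite, rooted, and labelled, and $|t|$ is the number of nodes of $t$. In the directed setting, edges point away from the root. We write $\mathcal N(t)$ for the answer at the root.

The *unravelling* $U(G,v)$ is the tree of walks of length at most $L$ from $v$, where in the undirected setting a walk may not immediately reverse an edge. By induction on $\ell\le L-j$, a walk of length $j$ has the same label in layer $\ell$ as its endpoint. Hence $\mathcal N(G,v)=\mathcal N(U(G,v))$.

## 3 Flips

We next introduce the objects that witness unboundedness. For $1\le j\le L$, a *$j$-tree* is a tree of height at most $L-j$. A *$j$-context* $C$ is a tree of height at most $L$ with a marked node at depth $j-1$. For a multiset $F$ of $j$-trees, $C[F]$ is obtained by attaching the members of $F$ as new children of the marked node.

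**Definition 1.** A *flip* of $\mathcal N$ at level $j$ is a triple $(C,s,n)$, consisting of a $j$-context, a $j$-tree, and a natural number, such that
$$\mathcal N(C[n\cdot s])\ne\mathcal N(C[(n+1)\cdot s]).$$
Its *multiplicity* is $n$ and its *size* is $|C[(n+1)\cdot s]|$.

**Example 2.** Suppose that $\mathcal N$ accepts the nodes with more red than blue neighbours. Let $C$ be a marked root with $n$ blue leaves, and let $s$ be a red leaf. Then $(C,s,n)$ is a flip.

**Proposition 3.** *For every GNN $\mathcal N$, the following are equivalent:*

1. *$\mathcal N$ is FO-expressible;*
2. *$\mathcal N$ is equivalent to a bounded GNN;*
3. *for each tree $s$, the flips $(C,s,n)$ have bounded multiplicity;*
4. *there is a common bound on the multiplicities of all flips.*

*If all multiplicities are below $k\ge 1$, then $\mathcal N(G,v)$ is determined by the $(k+1)$-type of $v$ of depth $L$. Conversely, if $\mathcal N$ is equivalent to a $k$-bounded GNN, or to a formula of quantifier rank $k$, then all multiplicities are below $k$.*

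To find flips with short descriptions, we measure how much information aggregation carries. Every aggregation function can be written as $\mathsf{agg}_\ell(M)=g_\ell(\bigoplus_{x\in M}f_\ell(x))$, where $f_\ell$ takes values in a commutative monoid.

**Definition 4.** A GNN has *precision* $b(m)$ if it has such a presentation with the following property. For each $\ell$ and $m$, the sums $\bigoplus_{w\in W}f_\ell(\lambda^{\ell-1}(w))$ take at most $2^{b(m)}$ values as $W$ ranges over sets of nodes of trees with at most $m$ nodes. It has *low precision* if $b(m)=m^{o(1)}$.

ReLU and truncated GNNs have precision $\mathrm{poly}(\sigma)\log(2m)$. With arbitrary real weights, piecewise polynomial activations, and sum or max aggregation, the precision is still $O(\log m)$: each entry is a polynomial of bounded degree in the parameters, with integer coefficients of magnitude $m^{O(1)}$. GNNs with finite spectra, that is, with finitely many possible labels, have precision $O(\log m)$ whatever their aggregation.

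A *side subtree* of a node in $C$ or $s$ is a subtree that is rooted at one of its children and does not contain the marked node.

**Lemma 5.** *Let $\mathcal N$ have precision $b$, and let $(C,s,n)$ be a flip of size $m$. There is a flip $(C',s',n)$ with $|C'|=|C|$ and $|s'|=|s|$ in which every node of $C'$ and $s'$ has at most*
$$r(m)=2L\,b(m)+\log_2(m+1)$$
*pairwise non-isomorphic side subtrees.*

The proof adapts an exchange argument of Eisenbrand and Shmonin (2006) for integer cones.

## 4 Overview and Technical Approach

By Proposition 3, if $\mathcal N$ is not first-order, then a single tree $s$ is responsible. Fixing $s$ matters because the total contribution of $n$ copies of $s$ is a product, which becomes linear once the contribution of one copy is fixed.

In Section 5, we combine this with Lemma 5 to find flips whose multiplicity is polynomially related to their size. In Sections 6 and 7, we show that a flip of sufficiently large multiplicity can be pumped, which turns the search for a formula into a search for one flip. In Section 8, we show that pumping fails as badly as possible when unbounded values can travel both ways along an edge.

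## 5 GNNs of Low Precision

Let $\kappa(m)$ be the largest multiplicity of a flip of size at most $m$, or $0$ if there is none. A $k$-bounded GNN that agrees with $\mathcal N$ on graphs with at most $m$ nodes must have $k\ge\kappa(m)$. We show that this function cannot grow slowly.

**Theorem 6.** *Let $\mathcal N$ have low precision and $L$ layers. Either $\kappa$ is bounded or, for every $\varepsilon>0$, we have $\kappa(m)\ge m^{1/L-\varepsilon}$ for infinitely many $m$.*

*Proof Sketch.* Fix $|s|$ and $n$, and take a smallest context. By Lemma 5, each node has few kinds of side subtrees. By minimality, each kind occurs at most $\kappa(m)+1$ times. ∎

**Corollary 7.** *For a GNN of low precision, the following are equivalent:*

1. *it is equivalent to a bounded GNN;*
2. *it is computed by non-uniform $\mathrm{AC}^0$ circuits;*
3. *it is computed on $m$-node graphs by Boolean circuits of constant depth, unbounded fan-in, and size $2^{m^{o(1)}}$.*

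Some assumption on precision is necessary. Like the counterexample of Barrington et al. (2005) for words, ours exploits the ability of $\mathrm{AC}^0$ to count up to $\log m$.

**Proposition 8.** *Some three-layer GNN with unrestricted aggregation is in $\mathrm{AC}^0$ but is not FO-expressible.*

## 6 ReLU GNNs over Directed Graphs

We now turn to decidability. For $X\subseteq\mathbb Z^D$, let $X^*$ be the set of finite sums of elements of $X$, including $0$. For $\Delta\ge2$, a set is *$\Delta$-semilinear* if it is a finite union of sets $b+P^*$, where the *base* $b$ and the *periods* in $P$ have entries of absolute value at most $\Delta$.

**Lemma 9.** *There is a constant $c$ such that the following holds for every ReLU GNN over directed graphs, with $\eta=\sigma^{cL}$. For each tree $s$, the pairs (multiplicity, size) of the flips $(C,s,n)$ form a $(2|s|)^\eta$-semilinear set.*

Call a flip $(C,s,n)$ *large* if $n>(2|s|)^\eta$.

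**Theorem 10.** *For ReLU GNNs over directed graphs, the following hold:*

1. *A GNN is FO-expressible if and only if it has no large flip.*
2. *FO-expressibility is coNEXPTIME-complete, and coNP-complete for each fixed number of layers.*
3. *For an FO-expressible GNN, one can compute an equivalent GML formula and an equivalent $k$-bounded GNN with $k\le2^{\sigma^{O(L^2)}}$. Some FO-expressible GNNs require $k\ge2^{2^{\sigma^{\Omega(1)}}}$.*

*Proof Sketch.* A large flip can be pumped by Lemma 9. Conversely, as long as small trees have no large flips, we can replace subtrees by small representatives, one level at a time. So a GNN outside FO has a large flip of doubly exponential size, and Lemma 5 gives it a description of exponential length. ∎

Pumping produces flips whose size is linear in their multiplicity, which sharpens Corollary 7.

**Corollary 11.** *Over directed graphs, every ReLU GNN is either FO-expressible or $\mathrm{TC}^0$-complete under non-uniform $\mathrm{AC}^0$ Turing reductions.*

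## 7 Truncated GNNs

Over undirected graphs, the labels within a subtree depend on its context. With truncation there are finitely many labels, so we can fix them all and pump at a single node.

**Theorem 12.** *For truncated GNNs, in either setting, the following hold:*

1. *FO-expressibility is PSPACE-complete, and coNP-complete for each fixed number of layers.*
2. *For an FO-expressible GNN, one can compute an equivalent GML formula and an equivalent $k$-bounded GNN with $k\le2^{\mathrm{poly}(\sigma)}$. Some FO-expressible GNNs require $k\ge 2^{\Omega(\sigma)}$.*

## 8 ReLU GNNs over Undirected Graphs

Finally, we combine unbounded labels with undirected edges.

**Theorem 13.** *For ReLU GNNs over undirected graphs, the following hold, even for a certain fixed number of layers:*

1. *FO-expressibility is $\Sigma^0_2$-complete.*
2. *No algorithm returns an equivalent FO formula for every FO-expressible GNN, regardless of its behaviour on other inputs.*
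3. *No computable function of $\sigma$ bounds the least $k$ for which an FO-expressible GNN has a $k$-bounded equivalent.*

*Proof Sketch.* We build a GNN that accepts a finite, non-empty set of trees for each halting computation of a given machine, and nothing else. A Diophantine encoding alone does not give this, since one computation may have infinitely many witnesses. Removing them is Matiyasevich's (2010) finite-fold problem. We bypass it because a GNN can sum over an unbounded number of children. The condition that a Fibonacci number minus one is a sum of $x$ Fibonacci numbers permits values exponential in $x$, but only finitely many. Iterating it bounds all witnesses. ∎

## 9 Conclusion and Future Work

We have determined the complexity of FO-expressibility for aggregate-combine GNNs with sum aggregation and ReLU or truncated ReLU activations. We have also shown that, at low precision, bounded GNNs already cover everything such networks can compute within $\mathrm{AC}^0$.

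Our results do not cover global readouts, where FO-expressibility no longer implies boundedness (Hauke and Wałęga 2025; Funk and Kojelis 2026). Our decision procedures do not cover mean aggregation or mixtures of sum and max. We also leave open whether one can decide if two ReLU GNNs over directed graphs are separated by a first-order formula.

---

# Technical Appendix

## Proof Details for Section 3

For multisets of $j$-trees, write $F\equiv_jF'$ if $\mathcal N(C[F])=\mathcal N(C[F'])$ for all $j$-contexts $C$. Let $a(F)$ be the tree with root label $a$ and child subtrees $F$. Both a multiset $H$ and a new parent node can be absorbed into the context, so
$$F\equiv_jF'\quad\text{implies}\quad F+H\equiv_jF'+H\quad\text{and, for } j\ge2,\quad a(F)\equiv_{j-1}a(F').\tag{2}$$
In particular, if $s\equiv_js'$ and $(C,s,n)$ is a flip at level $j$, then so is $(C,s',n)$.

**Proof of Proposition 3.** We begin with the last claim. Let $n\ge k$. Duplicator wins the $k$-round Ehrenfeucht–Fraïssé game on $C[n\cdot s]$ and $C[(n+1)\cdot s]$. She copies moves within $C$ and matches each newly visited copy of $s$ with an unused copy. Similarly, by induction on layers, a $k$-bounded GNN gives corresponding nodes of the two trees equal labels, because the capped multisets at the marked node agree.

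This also proves (1)⇒(4). The implication (4)⇒(3) is trivial, and (2)⇒(1) holds because bounded GNNs are definable in GML.

(3)⇒(4). We show by downward induction on $j$ that $\equiv_j$ has finitely many classes of $j$-trees. For $j=L$ there are only $2^d$ such trees. Suppose that $s_1,\dots,s_p$ represent all $j$-trees, and let $k_j$ exceed the multiplicities of their flips. By (2), each multiset of $j$-trees is equivalent to some $\sum_i n_i\cdot s_i$ with all $n_i\le k_j$. Hence, for $j\ge2$, there are finitely many classes of $(j-1)$-trees. Moreover, every flip at level $j$ has multiplicity below $k_j$, which gives (4).

(4)⇒(2). Let all multiplicities be below $k$. Define the *reduct* of a tree by first reducing its child subtrees and then keeping at most $k$ of each isomorphism class. Each deletion removes one of at least $k+1$ isomorphic siblings, so it preserves the answer of $\mathcal N$. It therefore suffices to compute the reduct of $U(G,v)$ from the $(k+1)$-type of $v$ of depth $L$. In the directed setting this is an immediate induction.

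In the undirected setting, for adjacent $u,w$, let $U_h(u,w)$ be the unravelling from $w$ to depth $h$ in which the first step avoids $u$. We claim that its reduct is determined by the $(k+1)$-types of depth $h$ of $u$ and $w$. This is clear for $h=0$.

The type of $w$ of depth $h+1$ counts its neighbours of each depth-$h$ type up to $k+1$. Knowing the type of $u$, we can count the neighbours other than $u$ up to $k$. By induction, the depth-$h$ types of $w$ and of such a neighbour $x$ determine the reduct of $U_h(w,x)$. This proves the claim. The root is handled in the same way, without the subtraction. ∎

The last construction is effective. Given $k$ and a rational GNN, we can thus compute an equivalent GML formula and $(k+1)$-bounded GNN by evaluating $\mathcal N$ on finitely many reducts.

**Proof of Lemma 5.** Consider the runs on $C[n\cdot s]$ and $C[(n+1)\cdot s]$. Within each run, isomorphic sibling subtrees receive identical labels. We process the nodes of $s$ and of $C$ from the leaves upwards, making each change to $s$ in all of its copies.

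Let $t_1,\dots,t_p$ represent the isomorphism classes of side subtrees at a node $u$. The *signature* of $t_i$ consists of $|t_i|$ and the values $f_\ell(\lambda^{\ell-1}(\text{root of }t_i))$, for each layer $\ell$ and each of the two runs in which $u$ occurs. Adding signatures componentwise over subsets of $\{1,\dots,p\}$ gives at most $(m+1)2^{2Lb(m)}$ values.

If $p>r(m)$, two distinct subsets $I$ and $J$ have the same sum. As sizes are positive, $I\setminus J\ne\emptyset$. Remove one copy of $t_i$ for each $i\in I$, and add one for each $i\in J$, giving each new copy the labels that $t_i$ had. The number of nodes is unchanged, and so are all aggregates at $u$. Equation (1) therefore still holds everywhere in both runs, and we again have a flip.

The signatures are also unchanged, so we may repeat the exchange until some $t_i$ with $i\in I\setminus J$ disappears. This decreases $p$, and we continue until $p\le r(m)$. Later exchanges only delete or duplicate subtrees that have already been processed, so they preserve the bound at the nodes of those subtrees. ∎

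## Proof Details for Section 5

**Proof of Theorem 6.** Suppose that $\kappa$ is unbounded. By Proposition 3, some tree $s_0$ has flips of multiplicity $n$ for infinitely many $n$. For each such $n$, choose a flip $(C,s,n)$ with $|s|=|s_0|$ and $|C|$ least. Let $m$ be its size, and write $r=r(m)$ and $\kappa=\kappa(m)$. By Lemma 5, we may assume that each node has at most $r$ classes of side subtrees.

No node of $C$ has $\kappa+2$ isomorphic side subtrees. If it did, deleting one would change the answer on neither $C[n\cdot s]$ nor $C[(n+1)\cdot s]$, since a change would give a flip of size at most $m$ and multiplicity above $\kappa$. We would then have a flip with a smaller context.

Thus each node of $C$ has at most $r(\kappa+1)+1$ children. Since $n\le\kappa$,
$$m\le\big(r(\kappa+1)+2\big)^L+(\kappa+1)|s_0|.$$
Here $r=m^{o(1)}$, and $m>n$ is arbitrarily large. The bound follows. ∎

**Proof of Corollary 7.** We have (1)⇒(2) because FO is contained in $\mathrm{AC}^0$, and (2)⇒(3) is trivial.

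Assume (3), and let $(C,s,n)$ be a flip of size at most $m$. Take $C$ together with $2n+1$ copies of $s$, and attach the $i$th copy to the marked node exactly when an input bit $x_i$ is $1$. This graph has at most $2m$ nodes, and unattached copies do not affect the answer.

Restricting the circuit for $\mathcal N$ gives a symmetric function of $x_1,\dots,x_{2n+1}$ that differs on inputs of weights $n$ and $n+1$. Its average sensitivity is at least
$$(n+1)\binom{2n+1}{n}2^{-(2n+1)}=\Omega(\sqrt n).$$
A circuit of size $S$ and depth $D$ has average sensitivity $O((\log S)^{D-1})$ (Boppana 1997). Hence $\kappa(m)\le m^{o(1)}$. By Theorem 6, $\kappa$ is bounded, and Proposition 3 gives (1). ∎

**Proof of Proposition 8.** Use colours $p_1,p_2,p_3$. Let $\deg(w)$ be the number of $p_1$-neighbours of $w$, and let $S(u)$ be the set of values $\deg(w)$ over the $p_2$-neighbours $w$ of $u$. Accept $v$ if, for some $h$, the sets $S(u)$ over its $p_3$-neighbours are exactly the subsets of $\{1,\dots,h\}$. Three layers compute this, with finite sets encoded as numbers.

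On a graph with $m$ nodes, acceptance requires $h\le\log_2m$. The tests $\deg(w)=i$ for $i\le\log_2m$ are in $\mathrm{AC}^0$ (Ajtai and Ben-Or 1984). So are the tests $S(u)=X$ for the at most $m$ sets $X\subseteq\{1,\dots,\lfloor\log_2m\rfloor\}$. Taking a disjunction over $h$ puts the classifier in $\mathrm{AC}^0$.

Now take the tree whose root has one child for each $X\subseteq\{1,\dots,h\}$, where that child has, for each $i\in X$, a child with $i$ leaves. Coloured by depth, it is accepted. Adding a leaf to a node with $h$ leaves makes it rejected, since the root would then need at least $2^{h+1}$ children. This is a flip of multiplicity $h$, for any $h\ge1$. ∎

## Proof Details for Section 6

We use the following bound. It follows from Pottier's (1991) bound on minimal solutions of homogeneous systems by adding slack variables and one variable for the constant terms.

**Fact 14.** *Consider $q$ linear equations and non-strict inequalities in $p$ unknowns, with integer coefficients and constants of absolute value at most $\Gamma$. Their solutions in $\mathbb N^p$ form a $(2+(p+1)\Gamma)^q$-semilinear set.*

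**Lemma 15.** *Let $X\subseteq\mathbb Z^D$ be $\Delta$-semilinear. Let $f$ be computed by a feedforward ReLU network with integer weights, affine outputs, and description length $\tau\ge D$. Then $X^*$, $f(X)$, and $\{x\in X\mid f(x)=0\}$ are $\Delta^{\mathrm{poly}(\tau)}$-semilinear.*

*Proof.* Write $X=\bigcup_{i\in I}(b_i+P_i^*)$. There are at most $(2\Delta+1)^D$ distinct periods. The set $X^*$ is the union of the sets
$$\sum_{i\in J}b_i+\Big(\{b_i\mid i\in I\}\cup\bigcup_{i\in J}P_i\Big)^*$$
over all $J\subseteq I$ with $|J|\le(2\Delta+1)^D$. Each of these sets is contained in $X^*$. Conversely, given a sum of elements of $X$, put into $J$, for each period used, the index of one summand that uses it.

For the other two claims, fix one set $b+P^*$, and choose for each neuron whether its argument is $\ge0$ or $\le0$. Under these conditions, all arguments and $f$ itself are affine in $x$, with coefficients bounded by $2^{\mathrm{poly}(\tau)}$. Substitute $x=b+Py$ with $y\in\mathbb N^{|P|}$.

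The sign conditions, together with $f(x)=0$ if required, become $O(\tau)$ constraints in at most $(2\Delta+1)^D$ unknowns, with coefficients bounded by $\Delta2^{\mathrm{poly}(\tau)}$. By Fact 14, their solutions form a $\Delta^{\mathrm{poly}(\tau)}$-semilinear set. So do the images under the affine maps $y\mapsto x$ and $y\mapsto f(x)$. Take the union over all choices. ∎

Finite unions and Cartesian products preserve $\Delta$-semilinearity with the same $\Delta$.

**Proof of Lemma 9.** The *state* $\mathrm{st}(t)$ of a tree consists of $|t|$ and the labels $\lambda^0,\dots,\lambda^L$ of its root. In the directed setting, the labels of a node depend only on its subtree. Hence
$$\mathrm{st}(a(F))=f\Big(a,\sum_{t\in F}\mathrm{st}(t)\Big)$$
for a ReLU network $f$ of size $\mathrm{poly}(\sigma)$. The sets $R_i$ of states of $i$-trees satisfy $R_i=f(\{0,1\}^d\times R_{i+1}^*)$, where $R_{L+1}=\emptyset$.

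Fix a level $j$ at which $s$ is a $j$-tree. The entries of $x=\mathrm{st}(s)$ are bounded by $(2|s|)^{\mathrm{poly}(\sigma)}$. Define
$$Z_j=\{(n,\ nx,\ (n+1)x)\mid n\in\mathbb N\}$$
and, for $i=j-1,\dots,0$,
$$Z_i=\{(n,\ f(a,y+z),\ f(a,y'+z))\mid (n,y,y')\in Z_{i+1},\ a\in\{0,1\}^d,\ z\in R_{i+1}^*\}.$$
Step $i$ chooses the label and the side subtrees of the node at depth $i$ on the path to the marked node. Therefore $Z_0$ consists of the triples
$$\big(n,\ \mathrm{st}(C[n\cdot s]),\ \mathrm{st}(C[(n+1)\cdot s])\big)$$
for all $n$ and all $j$-contexts $C$.

On integer states, the answer of $\mathcal N$ is a $\{0,1\}$-valued ReLU function. We can thus restrict $Z_0$ to the triples with different answers, and project to $n$ and the size of the second tree. Altogether we have applied Lemma 15 $O(L)$ times, each time multiplying the exponent by $\mathrm{poly}(\sigma)$. Take the union over $j$. ∎

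We take $c$ large enough that trees with at most $B$ nodes have at most $(2B)^\eta$ different states.

**Proof of Theorem 10.**

*Pumping.* Suppose that $s$ has a large flip, and let $\Delta=(2|s|)^\eta$. Its multiplicity exceeds the first entry of every base in Lemma 9, so some period has a positive first entry. Hence there are $n_0,m_0,\delta,\gamma\le\Delta$ with $\delta\ge1$ such that
$$\text{for every } i\in\mathbb N,\ s\text{ has a flip of multiplicity } n_0+i\delta\text{ and size } m_0+i\gamma.\tag{3}$$
By Proposition 3, $\mathcal N$ is not FO-expressible. Taking $i=\Delta+1$ shows that $s$ also has a large flip of size at most $(\Delta+1)^2$.

*Small representatives.* Define
$$B_L=1,\qquad K_j=(2B_j)^\eta,\qquad B_{j-1}=1+K_j(K_j+1)B_j.$$
All these numbers are at most $2^{\sigma^{O(L^2)}}$. Suppose that, for every $j$, no large flip at level $j$ has $|s|\le B_j$. We show by downward induction that each $j$-tree is $\equiv_j$-equivalent to one with at most $B_j$ nodes.

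This is clear for $j=L$. Assume it for $j\ge2$, and let $F$ be a multiset of $j$-trees. Trees with equal states are equivalent. By (2), we may therefore assume that $F$ uses at most $K_j$ different trees, each with at most $B_j$ nodes. These have no flips at level $j$ of multiplicity above $K_j$, so we may keep at most $K_j+1$ copies of each. Then $|a(F)|\le B_{j-1}$, which completes the induction.

Replacing $s$ by its representative shows that every flip has multiplicity at most $K_1$. So $\mathcal N$ is FO-expressible. Together with pumping and Proposition 3, this proves Statement 1 and the upper bound in Statement 3. It also shows that a GNN outside FO has a large flip of size at most $(K_1+1)^2$.

*The algorithm.* Apply Lemma 5 to this flip. It remains large, and each node has $\sigma^{O(L^2)}$ classes of side subtrees. Describe $C$ and $s$ recursively, listing each class once with its multiplicity in binary. The description has length $\sigma^{O(L^3)}$.

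States can be computed bottom-up in time polynomial in this length. We can therefore guess the description and $n$, and check that they form a large flip. Non-expressibility is thus decidable in nondeterministic time $\sigma^{O(L^3)}$. This gives NEXPTIME in general and NP for fixed $L$.

*Hardness.* It is NEXPTIME-hard to decide whether a ReLU GNN $\mathcal N_0$ accepts some directed pointed graph (Benedikt, Lu, and Tan 2024, Theorem 6.20). Add colours red and blue, which $\mathcal N_0$ ignores. With one more layer, test whether some neighbour is accepted by $\mathcal N_0$ and there are more red than blue neighbours.

If $\mathcal N_0$ accepts nothing, the new classifier is constantly false. Otherwise, attaching an accepted tree without the new colours to the root in Example 2 gives flips of every multiplicity. For coNP-hardness with one layer, replace the first condition with a propositional formula about the node's own label.

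*A doubly exponential bound is necessary.* Take a full binary tree of height $h$, with leaves $u_1,\dots,u_{2^h}$ from left to right. Colour nodes by their depth and by whether they are left or right children. Give $u_i$ exactly $2^{i-1}$ children, called *tokens*.

If the lowest common ancestor of $u_i$ and $u_{i+1}$ has depth $g$, give colour $a_g$ to the path from its left child to $u_i$, and to the tokens of $u_i$. Likewise, give colour $b_g$ to the path from its right child to $u_{i+1}$, and to the tokens of $u_{i+1}$. Call the result $t_h$.

The colours of a child follow by simple rules from its side and the colours of its parent. So a GML formula of size $\mathrm{poly}(h)$ states that the unravelling to depth $h+1$ has this shape and colouring, with one token at $u_1$ and any numbers of tokens elsewhere. A ReLU GNN of size $\mathrm{poly}(h)$ evaluates the formula (Barceló et al. 2020) and sums the token colours upwards. At each node of depth $g<h$, it checks that there are twice as many $b_g$-tokens below as $a_g$-tokens.

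This GNN accepts exactly when the unravelling to depth $h+1$ is $t_h$, which is an FO-expressible condition. Deleting one token of the last leaf changes the answer. By Proposition 3, an equivalent $k$-bounded GNN has $k\ge2^{2^h-1}$. ∎

**Proof of Corollary 11.** Membership in $\mathrm{TC}^0$ holds because evaluation consists of a constant number of rounds of iterated addition, multiplication by constants, and comparison; see also Grohe (2024).

Suppose that $\mathcal N$ is not FO-expressible. We show how to count the ones among $p$ input bits. By (3), there is a flip $(C,s,n)$ of size $O(p)$ with $n\ge p$. Let $g(i)=\mathcal N(C[i\cdot s])$. The state of $C[i\cdot s]$ is computed from $i$ by at most $L$ copies of $f$, with $C$ affecting only the biases. So $g$ changes value at most $q$ times, where $q$ depends only on $\mathcal N$.

Let $T=n+qp+1$. The sequence $g(w),\dots,g(w+T)$ determines $w\in\{0,\dots,p\}$. Indeed, if $w$ and $w+\delta$ gave the same sequence for some $1\le\delta\le p$, then the change of $g$ at $n$ would recur at $n+\delta,\dots,n+q\delta$, giving $q+1$ changes.

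If $w$ is the number of ones in the input, each $g(w+i)$ is one call to $\mathcal N$ on a graph with $O(p)$ nodes, whose edges are input bits or constants. An $\mathrm{AC}^0$ circuit compares the answers with the $p+1$ possible sequences. Hence majority reduces to $\mathcal N$. ∎

## Proof Details for Section 7

**Proof of Theorem 12.** Let $(C,s,n)$ be a flip with $n\ge1$. The *profile* of a node of $C$ or $s$ lists its labels in all layers of both runs. A profile has $\mathrm{poly}(\sigma)$ bits.

*A linear system at each node.* Fix a node $u$. For each profile $\pi$ that occurs at the root of a side subtree of $u$, introduce an unknown $y_\pi$ for the number of such subtrees. If $u$ is the marked node, introduce also $y_0\ge1$, so that $s$ occurs $y_0$ times in the first run and $y_0+1$ times in the second. The remaining neighbours of $u$ are at most its parent and its child towards the marked node. We keep these fixed.

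Require that the argument of each neuron at $u$ keeps its weak sign in both runs, and that $u$ keeps its profile. These are $\mathrm{poly}(\sigma)$ linear constraints, in which the coefficients and the number of unknowns are bounded by $2^{\mathrm{poly}(\sigma)}$. By Fact 14, the solutions form a $K$-semilinear set, for some $K=2^{\mathrm{poly}(\sigma)}$ depending only on $\sigma$.

Every solution gives a new flip. We replace the side subtrees of $u$ by $y_\pi$ copies of one subtree with profile $\pi$, for each $\pi$, and replace $n$ by $y_0$ if $u$ is marked. Equation (1) continues to hold with the old profiles.

*The criterion.* If $n>K$, the system at the marked node has a period with positive $y_0$-entry, so multiplicities are unbounded. By Proposition 3, $\mathcal N$ is therefore FO-expressible exactly when no flip has multiplicity above $K$. This gives the upper bound in Statement 2. The classifier "at least $2^h$ red neighbours" gives the lower bound.

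*The algorithm.* Suppose that some flip has multiplicity above $K$. Working bottom-up, use a base of the solution set at each unmarked node. At the marked node, use a base plus $K+1$ times a period with positive $y_0$-entry. The resulting flip has multiplicity above $K$ and size $2^{\mathrm{poly}(\sigma)}$. By Lemma 5, we may also assume that each node has $\mathrm{poly}(\sigma)$ classes of side subtrees.

Guess the recursive description of this flip depth-first, together with the profiles. At each node, check Equation (1) for both runs, using the profiles and multiplicities of its neighbours. Check also that $n>K$ and that the two answers at the root differ. Only one branch and the children of its nodes need to be stored. By Savitch's theorem, the problem is in PSPACE. For fixed $L$ the whole description has polynomial length, which gives coNP.

*Hardness.* Satisfiability of a truncated GNN $\mathcal N_0$ is PSPACE-hard in both settings (Benedikt, Lu, and Tan 2024, Theorem 5.1 and appendix). Add colours red and blue, and carry them through all layers. In a preliminary layer, and at the end of each original layer, replace each original coordinate $x$ by the truncation of $x-\mathit{red}-\mathit{blue}$. The other nodes then compute as if red and blue nodes were absent.

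Accept a node if it is neither red nor blue, is accepted by this version of $\mathcal N_0$, and has more red than blue neighbours. As in Example 2, this classifier is FO-expressible exactly when $\mathcal N_0$ is unsatisfiable. The one-layer coNP-hardness proof from Theorem 10 applies unchanged. ∎

## Proof Details for Section 8

Let $R(e,w)$ state that $w$ is the code of a halting computation, on some input, of the $e$th deterministic Turing machine. We use a standard $\Delta_0$ encoding in which each computation has one code. Whether $\{w\mid R(e,w)\}$ is finite is the classical $\Sigma^0_2$-complete finiteness problem. Let $\exp_0(x)=x$ and $\exp_{i+1}(x)=2^{\exp_i(x)}$.

**Fact 16.** *There are an integer polynomial $P(e,w,\bar x)$ and a constant $h$ such that the following are equivalent over $\mathbb N$:*

1. *$R(e,w)$;*
2. *$P(e,w,\bar x)=0$ for some $\bar x$;*
3. *$P(e,w,\bar x)=0$ for some $\bar x$ with all entries at most $\exp_h(e+w)$.*

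This is the bounded form of the MRDP theorem. It holds because that theorem is provable in $I\Delta_0+\exp$ (Gaifman and Dimitracopoulos 1982), where provably existing witnesses are bounded by a fixed iterate of exponentiation, by the argument of Parikh (1971).

Let $F_0=0,F_1=1,\dots$ be the Fibonacci numbers. A *Fibonacci pair* is a solution $(\alpha,\beta)\in\mathbb N^2$ of
$$\beta^2=\alpha\beta+\alpha^2+1.\tag{4}$$
It is classical that these are exactly the pairs $(F_{2i},F_{2i+1})$ with $i\ge0$. Write $b\lhd x$ if $b$ is the second component of a Fibonacci pair and $b-1$ is the sum of the first components of exactly $x$ Fibonacci pairs, with repetitions allowed.

**Lemma 17.** *We have $b\lhd x$ if and only if $b=F_{2i+1}$ for some $i\le x$. In particular, for each $x$ there are finitely many such $b$, and the largest is at least $2^x$.*

*Proof.* The identity $F_{2i+1}-1=F_2+F_4+\dots+F_{2i}$ is a Zeckendorf representation with $i$ summands. No representation as a sum of Fibonacci numbers has fewer summands than the Zeckendorf representation (see Cordwell et al. 2018). So $x\ge i$ is necessary. Padding with $F_0=0$ shows that it is sufficient. Finally, $F_{2x+1}\ge2^x$. ∎

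**Proof of Theorem 13.** Being a flip is decidable, so Condition 4 of Proposition 3 places FO-expressibility in $\Sigma^0_2$. For the lower bounds, we construct a GNN $\mathcal N_e$ from a machine index $e$.

*The equations.* The *main system* has unknowns $w,\bar x,\bar x',b_0$, and $a_i,b_i$ for $1\le i\le h$. It states that
$$P(e,w,\bar x)=0,\qquad b_0=e+w,\qquad x_\nu+x'_\nu=b_h\ \text{ for all }\nu,$$
and that each $(a_i,b_i)$ is a Fibonacci pair. For each $i$, a separate *gadget system* states that $(\alpha_i,\beta_i)$ is a Fibonacci pair.

We rewrite each system using only linear equations and equations $z'=z(z+1)$ between distinct unknowns. This is possible, with auxiliary unknowns whose values are uniquely determined, because
$$2xy=(x+y)(x+y+1)-x(x+1)-y(y+1).$$
Different systems use disjoint sets of unknowns.

*The trees.* A *register* for an unknown $z$ is a node whose children are leaves, called $z$-leaves. Their number is the value of $z$. An *$i$-gadget* is a node whose children are registers, one for each unknown of the $i$th gadget system. A tree is *well-formed* if the children of its root are one register for each unknown of the main system, and any number of gadgets. The root, each kind of gadget, each kind of register, and each kind of leaf has its own colour.

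A GML formula of depth four states that the connected component of a node is a well-formed tree rooted at that node. It prescribes the colours of all neighbours at each level, requires exactly one register of each relevant kind, and requires each non-root node to have exactly one neighbour of its parent's colour.

The GNN $\mathcal N_e$ accepts if this formula holds and:

- (a) the registers of the root, and those of each gadget, satisfy their respective systems;
- (b) for each $i$, there are exactly $b_{i-1}$ many $i$-gadgets, and their values of $\alpha_i$ sum to $b_i-1$.

*The network.* Let $\omega^z_q(u)$ be the number of walks of length $q$ from $u$ to a $z$-leaf, where walks may now reverse edges. It is computed by $q$ rounds of summation. In a well-formed tree, the following hold:

- If $u$ is the parent of a register for $z$, then $\omega^z_2(u)$ is the value of that register.
- If $u$ is a register for $z$, then $\omega_3^z(u)=z(z+1)$. Such a walk visits one of the $z+1$ neighbours of $u$, returns, and moves to one of the $z$ leaves.
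- If $u$ is a register and $z'$ is the unknown of a sibling register, then $\omega_3^{z'}(u)=z'$.
- At the root, $\omega_3^{\alpha_i}$ is the sum of $\alpha_i$ over all $i$-gadgets.

The root also counts its $i$-gadgets directly. Each part of (a) and (b) is therefore a linear equation $E=0$ among these counts, to be tested at the nodes of one colour. On integers, the test is computed by
$$\max\big(0,\ 1-\max(0,E)-\max(0,-E)\big).$$
A GML formula over the colours and the test results collects the answers at the root, and ReLU GNNs evaluate GML formulas. So $\mathcal N_e$ is a ReLU GNN computable from $e$, and its number of layers does not depend on $e$.

*Finitely many trees per computation.* In an accepted tree, $R(e,w)$ holds by Fact 16, and $b_i\lhd b_{i-1}$ for every $i$. For fixed $w$, Lemma 17 leaves finitely many choices for $b_0,\dots,b_h$. These bound $\bar x$, $\bar x'$, the $a_i$, the numbers of gadgets, and the values $\alpha_i$. Each $\alpha_i$ determines $\beta_i$ by (4), and the auxiliary unknowns are determined as well. Hence finitely many accepted trees have this value of $w$.

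Conversely, suppose that $R(e,w)$ holds. Choosing each $b_i$ as large as possible gives $b_h\ge\exp_h(e+w)$. By Fact 16, there is an accepted tree with this $w$.

Adding a $w$-leaf to an accepted tree violates $b_0=e+w$. Therefore,
$$\text{if }R(e,w)\text{ holds, then }\mathcal N_e\text{ has a flip of multiplicity }w.\tag{5}$$

*Statement 1.* If $\{w\mid R(e,w)\}$ is finite, then $\mathcal N_e$ accepts exactly when the connected component of the node is one of finitely many rooted trees. This is FO-expressible. If the set is infinite, then $\mathcal N_e$ is not FO-expressible, by (5) and Proposition 3. This proves $\Sigma_2^0$-hardness.

*Statements 2 and 3.* Given a machine $M$, let $e$ be a machine that simulates $M$ on the empty input and diverges on all other inputs. It has at most one halting computation, so $\mathcal N_e$ is FO-expressible.

Suppose that we could compute an equivalent formula, of quantifier rank $k$ say, or a number $k$ for which $\mathcal N_e$ has a $k$-bounded equivalent. By (5) and Proposition 3, any $w$ with $R(e,w)$ would satisfy $w<k$. Testing these finitely many values would decide whether $M$ halts on the empty input, a contradiction. ∎
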